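# Pairs Can Fail, Triples Suffice: Composition in Generic Noise-Free Analytic Hierarchies with Two-Parent Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that composes must render crowded scenes after training on simple ones. Kong et al. (2025) explain this ability with a latent hierarchy: a new scene is composable once the inputs of every module are **covered** by some training scene. Their proof assumes that the learned modules match the true ones. We ask how many concepts a training scene must contain when only the image distributions are matched.

We study injective, noise-free hierarchies of scalar analytic modules with generic Taylor coefficients. Every variable, including every pixel, has at most $k$ parents, and every concept has two varieties that fix its scale. For every $k\ge2$ we construct two such hierarchies on one graph that satisfy coverage, agree on all scenes with at most $k$ concepts, and are **mutually singular on every larger scene**. For $k=2$ this bound is sharp. Two such hierarchies that agree on scenes with at most **three** concepts agree on all scenes, whatever their graphs and depths. For general $k$ and a known graph, $2k$ concepts suffice under a full-rank condition, and $k+2$ suffice if the graph also has no bottlenecks.

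## 1. Introduction

Suppose that a model has seen a peacock with rice, a peacock with a bowl, and a bowl with rice. We would like it to draw a peacock eating rice from a bowl. Kong et al. [1] propose that this works by **analogy**. A hierarchy of small modules produces the image, and each module can be learned from whichever scene exercises it. A module with $k$ scalar parents can often be exercised by $k$ concepts, however deep it lies. This suggests that pairs of concepts should be enough when modules have two parents.

However, a learner sees only the pixels, in which the effects of many modules are superposed. This leads to our question:

> *How many concepts must appear together in training before the images of a sparse hierarchy determine all larger scenes?*

Earlier guarantees restrict the form of the interactions [2, 3], take the composition function as known [4], or require all conditions to share one latent support [5]. The composition theorem of [1] allows general interactions, but its proof starts from equality of the modules. For image distributions, the immediate bound counts the concepts that can reach one pixel, which is up to $k^L$ after $L$ layers of modules.

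We study generic, noise-free, analytic hierarchies (Section 2). We first prove a **lower bound**: scenes with $k$ concepts can cover every module and still determine no unseen scene. The failure persists under small generic changes of the modules. We then show that for $k=2$, **one more concept** suffices on every graph. On graphs without bottlenecks, the same data identify the two-parent variables near the empty scene, together with their wiring. For larger $k$ we obtain bounds independent of depth under graphical conditions.

Appendix A discusses earlier work and credits the techniques. Appendix B contains all proofs.

## 2. Scene Size and Hierarchical Models

We write $[n]=\{1,\dots,n\}$ and $\mathrm{Pa}(v)$ for the parents of $v$. For $S\subseteq[n]$, $\mathbb R^S$ is the corresponding coordinate subspace.

**Compositional generalization.** A *scene* is a vector $d\in\{0,1,2\}^n$. As in [1], $d_i=0$ means that concept $i$ is absent, and the nonzero values are its varieties. Let $\Omega_s$ be the set of scenes with at most $s$ concepts present. Two models *agree on* $\Omega_s$ if they have the same image distribution $p(x\mid d)$ for all $d\in\Omega_s$. They *agree everywhere* if they agree on $\Omega_n$.

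We say that $\Omega_s$ *covers* a model if, for every scene $d$ and every module $v$, some $\tilde d\in\Omega_s$ satisfies
$$\operatorname{supp}(\mathrm{Pa}(v)\mid d)\subseteq\operatorname{supp}(\mathrm{Pa}(v)\mid\tilde d).$$
This is the condition of [1], imposed on the pixels as well as on the hidden variables.

**Hierarchical data-generating processes.** The graph $\mathcal G$ is a finite directed acyclic graph. Its *roots* are the high-level concepts $z_1,\dots,z_n$. Its childless variables are the labelled *pixels*, which form $x$. The remaining variables are *hidden*. Independently over $i$, and for each non-root $v$,
$$z_i\sim p(z_i\mid d_i),\qquad v=g_v(\mathrm{Pa}(v)).$$
Thus $x=F(z)$ for some map $F$. Layered graphs are a special case. We call such a process a *hierarchy* if it satisfies the following condition.

**Condition 2.1 (Standing Conditions).**

1. [Two Varieties] If $d_i=0$, then $z_i=0$. For $d_i=1,2$, the root has a density that is positive exactly on an open interval $I_i\ni0$, and $p(z_i\mid2)/p(z_i\mid1)=c_ie^{z_i}$ for a constant $c_i$.
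2. [Analytic Modules] All variables are scalar. Each $g_v$ is real-analytic on a neighborhood of the values taken by its parents.
3. [Invertibility] $F$ is injective on $I=\prod_iI_i$.

**Definition 2.2 (Genericity).** Expand each module around the values of its parents in the empty scene. A hierarchy is *generic* if the Taylor coefficients of positive degree, over all modules, are algebraically independent over $\mathbb Q$.

**Discussion and interpretation.** Condition 2.1(1) uses the log-likelihood ratio of the two varieties as the scale of a concept. The laws $N(0,1)$ and $N(1,1)$ are an example. Genericity holds almost surely whenever every finite set of coefficients has a joint density. This includes modules drawn independently from Gaussian processes with squared-exponential kernels.

Kong et al. also allow noise in the modules, and their identification theorem requires both invertibility and conditional densities between levels. For continuous latent levels $\mathbf z_l$ these requirements conflict. If $\mathbf z_l$ is a function of $x$ and is independent of $x$ given $\mathbf z_{l+1}$, then it is almost surely a function of $\mathbf z_{l+1}$. The laws $p(\mathbf z_{l+1}\mid\mathbf z_l)$ then live on disjoint sets, so only countably many have densities. We keep invertibility and study the noise-free case.

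**Graphical conditions.** Let $\mathrm{rk}_S(P)$ be the largest number of vertex-disjoint directed paths from the roots in $S$ to a set $P$ of variables. Paths of length zero are allowed. We omit $S$ when $S=[n]$.

**Definition 2.3 (Full and Bottleneck-Free Graphs).** Let $k\ge2$. A graph is *$k$-full* if every non-root $v$ has either one parent, or $k$ parents with $\mathrm{rk}(\mathrm{Pa}(v))=k$. A $k$-full graph is *bottleneck-free* if
$$\mathrm{rk}(\mathrm{Pa}(t)\cup\mathrm{Pa}(v))=2k-1$$
whenever $t$ and $v$ have $k$ parents and $t$ feeds $v$, directly or through one-parent variables.

Examples of bottleneck-free graphs are $k$-ary trees and, for $k=2$, the pyramid in which each variable reads two adjacent variables of the previous level.

## 3. Composition Thresholds and Identifiability

We first prove that coverage is insufficient (Section 3.1). We then give the matching upper bound for two parents (Section 3.2) and bounds for more parents (Section 3.3).

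### 3.1 A Lower Bound under Coverage

Fix algebraically independent real weights $w_{av}$ on the edges of $\mathcal G$. A model is *$\eta$-linear* if $I=\mathbb R^n$, every module is analytic on its whole Euclidean space, and $|\partial_ag_v-w_{av}|\le\eta$ everywhere. A *deformation* of $\theta$ is a family $\theta_\varepsilon$ of hierarchies on the same graph, indexed by an interval, with $\theta_0=\theta$ and with Taylor coefficients continuous in $\varepsilon$.

**Theorem 3.1 (Coverage without Composition).** *Let $\mathcal G$ be $k$-full with $n>k$ roots. Let $o$ be a pixel with $k$ parents such that:*

- *(a) every $k$-set $S$ of roots satisfies $\mathrm{rk}_S(\mathrm{Pa}(o))=k$ and is the parent set of a hidden variable $c_S$ whose only pixel descendant is $o$;*
- *(b) there are $n$ disjoint paths from the roots to the other pixels.*

*For all sufficiently small $\eta>0$, every generic $\eta$-linear hierarchy $\theta$ on $\mathcal G$ has a deformation $\theta_\varepsilon$, $|\varepsilon|<\varepsilon_0$, such that:*

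1. *$\Omega_k$ covers every $\theta_\varepsilon$, and all $\theta_\varepsilon$ agree on $\Omega_k$;*
2. *for $\varepsilon\ne0$ and every $d\notin\Omega_k$, the image distributions of $\theta_\varepsilon$ and $\theta$ are mutually singular;*
3. *$\theta_\varepsilon$ is generic for every rational $\varepsilon$.*

*Such graphs and hierarchies exist for every $k\ge2$, and the graph can be chosen layered and bottleneck-free.*

**Shallow modules can conceal a change in a deep one.** For $k=2$ and $n=3$, take the variables $c_{12},c_{13},c_{23}$ and put
$$t=g_t(c_{12},c_{13}),\qquad o=g_o(t,c_{23}).$$
Add a one-parent pixel below each root. We change $g_o$ in a way that no single concept detects. On the scene $\{i,j\}$, we cancel the effect by changing $c_{ij}$. This correction vanishes when $i$ or $j$ is absent, so the three corrections do not interfere in training. They no longer cancel the change when all three concepts appear.

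Theorem 3.1 does not contradict the argument of [1], because the modules of $\theta$ and $\theta_\varepsilon$ differ. It shows that equality of modules in that argument cannot be weakened to equality of the training distributions, even for generic models on a known graph.

### 3.2 Composition and Identification from Triples

**Theorem 3.2 (Triples Suffice).** *Let $\theta$ and $\hat\theta$ be hierarchies with at most two parents per variable that agree on $\Omega_3$. Let $\theta$ be generic.*

1. *If $\hat\theta$ is generic, or has the same graph as $\theta$, then the two agree everywhere.*
2. *Suppose that both are generic and both graphs are bottleneck-free. Then there is a bijection $\pi$ between their two-parent variables such that, near $z=0$, each $\pi(v)$ is an invertible analytic function of $v$. Extended by the identity on roots, $\pi$ preserves parent sets once one-parent hidden variables are contracted.*

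Part 1 places no condition on depth, width or the sharing of variables. By Theorem 3.1, $\Omega_3$ cannot be replaced by $\Omega_2$.

**Proof sketch.** On a scene with three concepts, the two parents of a module are constant along a family of curves. The image map determines these families, because modules with other families cannot imitate a generic perturbation of this one. With only two concepts the curves shrink to points, and this information disappears.

A hidden variable is constant along both its own family and that of its child. Generically, two distinct families lie on common surfaces only when those surfaces are level sets of a variable. This recovers the variables on each pair of concepts, but without labels. A further genericity argument matches the labels across overlapping pairs.

**Implications.** Some restriction on the modules is necessary. The maps $x=(z,\lambda z_1\cdots z_n)$ with $\lambda=0,1$ have a common two-parent graph and agree on $\Omega_{n-1}$. Some restriction on $\hat\theta$ is also necessary, since a larger non-generic model can add $z_1\cdots z_n$ to a pixel. The required scene size is therefore $n$ in the worst case and exactly three for the generic class.

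### 3.3 More Than Two Parents

**Theorem 3.3 (Depth-Independent Scene Size).** *Let $\theta$ be a generic hierarchy on a $k$-full graph. Put $s=2k-1$, or $s=k+1$ if the graph is bottleneck-free.*

1. *Every hierarchy on the same graph that agrees with $\theta$ on $\Omega_{s+1}$ agrees with it everywhere.*
2. *If all members of a deformation of $\theta$ agree on $\Omega_s$, then they agree everywhere.*

**Implications.** Over bottleneck-free graphs, Theorems 3.1 and 3.3 show that $k+1$ is exactly the scene size that excludes continuous ambiguity in the predictions. The size that excludes all ambiguity on a known graph is $k+1$ or $k+2$.

## 4. Conclusion and Limitations

Covering the inputs of every module does not make a generic hierarchy compose. For noise-free analytic modules with two parents, training on triples does, at any depth.

**Limitations.** The results concern exact distributions and give no sample or stability bound. They exclude noisy modules and unrestricted dense decoders. Hidden variables are identified only near the empty scene, although the composition statements hold on the whole range. For $k\ge3$ we do not decide between $k+1$ and $k+2$, and we do not treat graphs that are not $k$-full.

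## References

[1] L. Kong, S. Xie, Y. Jiao, Y. Chen, Y. Guo, S. Shao, Y. Gao, G. Chen, K. Zhang. Learning by analogy: A causal framework for composition generalization. arXiv:2512.10669.

[2] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. arXiv:2307.02598.

[3] J. Brady et al. Interaction asymmetry: A general principle for learning composable abstractions. arXiv:2411.07784.

[4] T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. NeurIPS, 2023.

[5] S. Yi, Y. Lu, C. Squires, P. Ravikumar. Concept modulation models. arXiv:2606.18509.

[6] D. Krotov, V. Potapov, P. Sokolova. On reconstructing reducible n-ary quasigroups and switching subquasigroups. arXiv:math/0608269.

[7] R. Farhoodi, K. Filom, I. Jones, K. Kording. On functions computed on trees. arXiv:1904.02309.

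[8] K. Filom, K. Kording, R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.

[9] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, 1994.

[10] K. Kohn, G. L. Marchetti, A. Massarenti, M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.

[11] Global identifiability of shallow Kolmogorov–Arnold networks. arXiv:2612.09318.

[12] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. Math. Z., 1920.

[13] R. Connelly. Generic global rigidity. Discrete Comput. Geom., 2005.

[14] P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. SIAM J. Sci. Stat. Comput., 1984.

[15] H. Hong, A. Ovchinnikov, G. Pogudin, C. Yap. Global identifiability of differential models. Comm. Pure Appl. Math., 2020.

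[16] B. Lindström. On the vector representations of induced matroids. Bull. London Math. Soc., 1973.

## Appendix A. Related Work

**Compositional generalization.** The hierarchical model, the constant value of an absent concept and the coverage condition come from [1]. Guarantees for additive decoders and for interactions of bounded order appear in [2, 3]. Yi et al. [5] characterize extrapolation when all conditions share a latent support. In our setting the training scenes occupy a null set of every larger scene.

**Identification of superpositions.** The closest result we know on restricted inputs is that of Krotov, Potapov and Sokolova [6]. For $n\ge4$, a reducible $n$-ary quasigroup is determined by the inputs that have at least one zero entry. They also note that $(x*y)*z$ and $x*(y*z)$ agree whenever one argument is the identity. Their decompositions use disjoint sets of variables, and their example reuses one operation on two different graphs. We allow arbitrary sharing, and our lower bound has generic modules on one graph.

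Differential equations satisfied by superpositions are studied in [7, 8]. The identification results [9, 10, 11] concern particular families of networks and start from the full input–output map. Our task is to determine that map from its restrictions to small coordinate subspaces.

**Techniques.** Studying superpositions through their Taylor coefficients goes back to Hilbert and Ostrowski [12]. Comparing the first-order variations of two representations of a generic point is familiar from rigidity theory [13]. Removing summands with directional derivatives is standard for ridge functions [14]. Passing from finite to unique identification with one more derivative is an idea from differential algebra; see [15]. Lemma B.1 is the usual likelihood-ratio argument, as in [5].

## Appendix B. Proofs for Theoretical Results

### B.1 Preliminaries

**Lemma B.1.** *For $s\ge1$, two hierarchies agree on $\Omega_s$ if and only if they have the same root laws and $F=\hat F$ on $I\cap\mathbb R^S$ whenever $|S|\le s$.*

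*Proof.* Sufficiency is clear. For necessity, take the scene with $d_i=1$ on $S$ and $0$ elsewhere, and switch one $d_i$ to $2$. By injectivity, the likelihood ratio at an image $x=F(z)=\hat F(\hat z)$ almost surely equals both $c_ie^{z_i}$ and $\hat c_ie^{\hat z_i}$. Hence $\hat z_i=z_i+b_i$, where $b_i=\log(c_i/\hat c_i)$. It follows that $\hat I_i=I_i+b_i$ and, by continuity, that $F(z)=\hat F(z+b_S)$ on $I\cap\mathbb R^S$. Taking $S=\{i\}$ and $S=\emptyset$ gives $\hat F(b_ie_i)=F(0)=\hat F(0)$. So $b_i=0$. ∎

Since $F$ is analytic on the connected set $I$, it suffices for the upper bounds to determine its Taylor series at $0$.

**Formal hierarchies.** Subtract from each variable its value in the empty scene. A *formal hierarchy* is a graph whose modules are complex formal power series without constant terms. Genericity is defined as before. Let $u_v\in\mathbb C[[z]]$ be the series computed at $v$, and let $u_P=(u_a)_{a\in P}$.

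To work *on $S$* means to set $z_i=0$ for $i\notin S$. On $S$, let $W_S(P)$ be the span of the differentials $du_a$, $a\in P$, over the fraction field of $\mathbb C[[z_S]]$. Let $\nabla a=du_a(0)\in\mathbb C^S$, and let $W_S^0(P)$ be the span of these vectors. We call $W_S(\mathrm{Pa}(v))$ the *parent space* of $v$.

We use two standard facts.

- **(S1)** Any assignment of values to algebraically independent numbers extends to a derivation of $\mathbb C$. For a countable subfield $E$, a number is algebraic over $E$ if and only if every derivation vanishing on $E$ kills it, and if and only if its orbit under $\mathrm{Aut}(\mathbb C/E)$ is finite. It lies in $E$ if and only if that orbit is a single point.
- **(S2)** If $y_1,\dots,y_r$ have independent gradients at $0$ and $d\varphi$ lies in the span of the $dy_i$, then $\varphi$ is a power series in $y$. Its coefficients lie in the field generated by those of $\varphi$ and $y$. To see this, complete $y$ to a coordinate system using some of the $z_i$.

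Derivations and automorphisms act on series coefficient by coefficient. They commute with $d$ and with restriction to $S$. In the rest of this subsection, $\theta$ is a generic formal hierarchy.

**Lemma B.2 (Ranks).** $\dim W_S(P)=\dim W_S^0(P)=\mathrm{rk}_S(P)$.

*Proof.* Give each edge $a\to v$ the weight $\partial_ag_v(u_{\mathrm{Pa}(v)})$. A Jacobian entry is a sum over paths of products of weights. By Lindström's lemma [16], a minor is the signed sum of these products over vertex-disjoint path systems. Different systems give different monomials. The minor therefore vanishes identically if no system exists, and otherwise it is nonzero at algebraically independent weights. The weights at $0$ are algebraically independent. ∎

Let $K_v$ be the field generated by the coefficients of all modules except $g_v$.

**Lemma B.3 (Fresh Coefficients).** *If a subspace of $\mathbb C^S$ is spanned by vectors over $K_v$ and contains $\nabla v$, then it contains $W_S^0(\mathrm{Pa}(v))$. In particular, if $du_v\in W_S(T)$ and $T$ contains neither $v$ nor a descendant of $v$, then $W_S(\mathrm{Pa}(v))\subseteq W_S(T)$.*

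*Proof.* We have $\nabla v=\sum_a\partial_ag_v(0)\nabla a$. The scalars are linearly independent over $K_v$, and the vectors $\nabla a$ are defined over $K_v$. So a functional over $K_v$ that kills $\nabla v$ kills each $\nabla a$. The second claim follows using Lemma B.2. ∎

**Lemma B.4 (Parent Spaces Are Visible).** *If a formal hierarchy $\hat\theta$ has $\hat F=F$ on $S$, then every parent space of $\theta$ on $S$ lies in a parent space of $\hat\theta$. If both are generic, they have the same maximal parent spaces on $S$.*

*Proof.* Fix $v$ and a pixel $o$ that it reaches. For a polynomial $f$ without constant term, (S1) gives a derivation $\delta$ with $\delta g_v=f$ that kills all other modules of $\theta$. Apply $\delta$ to $F_o=\hat F_o$. By the chain rule, on $S$,
$$M\,f(u_{\mathrm{Pa}(v)})=\sum_w\hat M_w\,f_w(\hat u_{\mathrm{Pa}(w)}),\qquad f_w=\delta\hat g_w.\tag{1}$$
Here $M$ and $\hat M_w$ are the path sums from $v$ and $w$ to $o$. They do not depend on $f$, and $M(0)\ne0$ by genericity.

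Suppose that no parent space of $\hat\theta$ contains that of $v$. For each $w$, choose a vector field $V_w$ over the fraction field that kills $\hat u_{\mathrm{Pa}(w)}$ but not all of $u_{\mathrm{Pa}(v)}$. Choose a constant linear combination $y$ of $u_{\mathrm{Pa}(v)}$ with $V_wy\ne0$ for all $w$.

We build an operator $L$ that kills the right side of (1) for all choices of the $f_w$. Any differential operator sends the $w$-th summand to a finite sum
$$\sum_\gamma c_\gamma\,(\partial^\gamma f_w)(\hat u_{\mathrm{Pa}(w)}),$$
with $c_\gamma$ independent of $f_w$. If $c_\gamma\ne0$, then applying $V_w-(V_wc_\gamma)/c_\gamma$ removes this term and creates no new index $\gamma$. Repeat until the summand vanishes, and then pass to the next $w$. The result is a product $L$ of operators of the form $V_w-b$.

Taking $f(u_{\mathrm{Pa}(v)})=y^m$ in (1) now gives $L(My^m)=0$ for every $m\ge1$. But for a polynomial $p(m)$ over the fraction field,
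$$(V_w-b)\big(p(m)y^m\big)=\Big(V_wp-bp+m\,p\,\frac{V_wy}{y}\Big)y^m.$$
Each factor thus raises the degree in $m$ by one. So $L(My^m)/y^m$ is a nonzero polynomial in $m$, a contradiction. The last claim follows by symmetry. ∎

Let $E$ be the field generated by the coefficients of $F$. Let $E_s$ be generated by the coefficients of monomials that involve at most $s$ distinct variables.

**Lemma B.5 (Coefficient Fields).** *Let $\hat\theta$ be any formal hierarchy on the graph of $\theta$ with $\hat F=F$ on all sets of size at most $s$.*

1. *If $E=E_s$, then $\hat F=F$.*
2. *If $E$ is algebraic over $E_s$, then each coefficient of $\hat F$ lies in a finite set that does not depend on $\hat\theta$. Moreover, $E=E_{s+1}$.*

*Proof.* The coefficients of $F$ are integer polynomials in those of the modules. By genericity, an integer polynomial relation among them is an identity, so it holds for $\hat F$ too. Apply this to the minimal polynomial of a coefficient over $E_s$, with denominators cleared. The corresponding coefficient of $\hat F$ is then a root of the same polynomial. This proves everything except $E=E_{s+1}$.

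For $j\in[n]$, put $\kappa_a=\partial_ju_a(0)$, and choose a derivation with
$$\delta_jg_v=\sum_{a\in\mathrm{Pa}(v)}\kappa_a\big(\partial_ag_v-\partial_ag_v(0)\big)\quad\text{for all }v.$$
Induction with the chain rule gives $\delta_ju_v=\partial_ju_v-\kappa_v$. The coefficients of $F$ therefore satisfy
$$\delta_jF_\alpha=(\alpha_j+1)F_{\alpha+e_j}\qquad(\alpha\ne0).\tag{2}$$
In particular, $\delta_jE_s\subseteq E_{s+1}$. If $c\in E_{s+1}$ has minimal polynomial $p$ over $E_s$, then $\delta_jc=-(\delta_jp)(c)/p'(c)\in E_{s+1}$. So $E_{s+1}$ is closed under every $\delta_j$. It contains the linear coefficients of $F$, and hence all coefficients by (2). ∎

### B.2 Proof for Theorem 3.1

**Nearly linear models.** An analytic map $\mathbb R^r\to\mathbb R^r$ whose Jacobian is uniformly close enough to a fixed invertible matrix is a bi-Lipschitz analytic diffeomorphism, by the contraction principle. The proof of Lemma B.2 tells us which Jacobian submatrices are invertible at the weights $w$. Fix $\eta_0$ so small that all corresponding maps are diffeomorphisms in every $\eta_0$-linear model.

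In such a model, the pixels other than $o$ determine $z$, by (b). Since $\mathcal G$ is $k$-full, each parent set ranges over its whole Euclidean space on some scene in $\Omega_k$. So every $\eta_0$-linear model is injective and covered by $\Omega_k$.

**The deformation.** Center all variables, and let $P=\mathrm{Pa}(o)$. For each $(k-1)$-set $T$ of roots, (a) shows that some $k-1$ members of $P$ are global coordinates on $\mathbb R^T$. On $\mathbb R^T$, the remaining member $a_T$ is an analytic function $\varphi_T$ of them, with bounded gradient. Define
$$\rho(y)=\sin^{k+1}\Big(\sum_{a\in P}y_a\Big)\prod_{|T|=k-1}\sin\big(y_{a_T}-\varphi_T(y_{P\setminus a_T})\big),\qquad \hat g_o=g_o+\varepsilon\rho.$$
The function $\rho$ has bounded gradient, and $\rho(u_P)=0$ whenever fewer than $k$ roots are nonzero.

For each $k$-set $S$, let $\Psi_S(z_S,c)$ be the value of $o$ on $\mathbb R^S$ when $g_o$ is replaced by $\hat g_o$ and $c_S$ is clamped to $c$. For small $\eta$ and $\varepsilon$, the derivative $\partial_c\Psi_S$ is uniformly close to the nonzero weighted path sum from $c_S$ to $o$. Hence
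$$\Psi_S\big(z_S,\hat c_S(z_S)\big)=F_o(z_S)\tag{3}$$
defines a unique analytic function $\hat c_S$ on $\mathbb R^S$.

Let $\theta_\varepsilon$ use the modules $\hat g_o$ and $\hat c_S$, with everything else unchanged. Its coefficients are continuous in $\varepsilon$. Implicit differentiation shows that the derivatives of $\hat c_S$ are within $O(\eta+|\varepsilon|)$ of their weights. So $\theta_\varepsilon$ is $\eta_0$-linear for small $\eta$ and $\varepsilon$.

**Agreement on $\Omega_k$.** If $z_i=0$ for some $i\in S$, then $c_S(z_S)$ solves (3), so $\hat c_S=c_S$ there. On $\mathbb R^S$, every $\hat c_{S'}$ with $S'\ne S$ therefore equals $c_{S'}$. Equation (3) then gives $\hat F_o=F_o$ on $\mathbb R^S$. The other pixels are unchanged everywhere, by (a).

**Singularity.** Work on a set $U$ of $k+1$ roots. By (a), $u_P$ is a submersion at $0$. The lowest homogeneous part $q$ of $\rho(u_P)$ is thus a product of $D=k+1+\binom n{k-1}$ nonzero linear forms. Let $\lambda$ be the linear part of $\sum_{a\in P}u_a$. Its coefficients are nonempty path sums, so all are nonzero. Write $q=\lambda^eq_1$, where $e\ge k+1$ and $\lambda\nmid q_1$.

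By (3), $\hat c_S-c_S=O(|z|^D)$. The degree-$D$ part of $\hat F_o-F_o$ is therefore $\varepsilon q$ plus a sum of polynomials, each involving at most $k$ variables. The operator $\partial_U=\prod_{i\in U}\partial_i$ kills those polynomials, whereas
$$\partial_Uq\equiv C\lambda^{e-k-1}q_1\pmod{\lambda^{e-k}},\qquad C\ne0.$$
So for $\varepsilon\ne0$, the function $\hat F_o-F_o$ is not identically zero on $\mathbb R^U$. By analyticity, it is nonzero almost everywhere on every coordinate subspace of dimension greater than $k$. The other pixels determine $z$ in the same way in both models. The image distributions are therefore mutually singular.

**Genericity.** Let $\varepsilon$ be rational. We can reverse the construction. First, $\theta_\varepsilon$ determines each $\varphi_T$, because $\hat u_P=u_P$ on $\mathbb R^T$. Next, $g_o=\hat g_o-\varepsilon\rho$. Finally, $c_S$ solves (3) with the roles of the two models exchanged.

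Each step expresses coefficients of degree at most $m$ as rational functions over $\mathbb Q$ of coefficients of degree at most $m$. So the field generated by these coefficients of $\theta_\varepsilon$ contains the corresponding coefficients of $\theta$. The two lists have equal length, and the second is algebraically independent. Hence so is the first, for every $m$.

**Existence.** Take modules
$$g_v(y)=\sum_aw_{av}y_a+e^{-|y|^2}\sum_{|\alpha|\ge1}\beta_{v,\alpha}y^\alpha,$$
with independent $\beta_{v,\alpha}$ uniform on sufficiently small, rapidly shrinking intervals around $0$. They are $\eta$-linear and almost surely generic.

For the graph, take $n=k^2$ roots, each with a one-parent pixel. Build $k$ separate $k$-ary trees of depth two, each reading all the roots. Let $t_0$ be the final variable of the first tree. List the $k$-sets as $S_1,\dots,S_N$. Give $t_i$ the parents $t_{i-1}$ and $c_{S_i}$, together with a set $Y_i$ of $k-2$ roots disjoint from $S_i\cup Y_{i-1}$, where $Y_0=\emptyset$. The parents of $o$ are $t_N$ and the final variables of the other trees.

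Each parent of $o$ can be reached from any root through its own tree, so (a) holds. Condition (b) is clear. Inside the trees, the paths required by Definition 2.3 are immediate. For the other edges we choose distinct starting roots as follows.

- For $c_{S_i}\to t_i$, use $S_i$, $Y_i$, and any other root for $t_{i-1}$.
- For $t_0\to t_1$, use $Y_1$, one root of $S_1$, and an unused root below each parent of $t_0$.
- For $t_{i-1}\to t_i$ with $i\ge2$, use $Y_{i-1}$, $Y_i$, distinct roots from $S_{i-1}\setminus Y_i$ and $S_i\setminus Y_{i-1}$, and any other root for $t_{i-2}$. Both set differences have at least two elements.
- For an edge $t\to o$, use $k$ roots for $\mathrm{Pa}(t)$ and any $k-1$ others for the remaining parents of $o$.

These ranks also show that the graph is $k$-full. Subdividing long edges by one-parent variables makes it layered and preserves all the conditions. ∎

### B.3 Proof for Theorem 3.2

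We first treat two generic formal hierarchies with $F=\hat F$ on all sets of size at most three. Order the variables of each topologically, with roots first and pixels last.

Suppose that a two-dimensional space $W$ is spanned by differentials of variables. Its *first basis* consists of the earliest variable with nonzero differential in $W$, and the earliest one in $W$ that is independent of it. Neither member has parent space $W$, since its parents would then be an earlier spanning pair.

**Step 1: Reducing the graphs.** We replace each hierarchy by a generic, bottleneck-free one that has the same $F$ and no one-parent hidden variables. Process the variables in order, on $S=[n]$, retaining all roots. We maintain that every processed hidden variable is an invertible series in one retained variable.

- If the parent space of $v$ has dimension one, then $u_{\mathrm{Pa}(v)}=\varphi(u_t)$ for a retained root or hidden variable $t$, by (S2). Since $\nabla v\ne0$, the series $g_v\circ\varphi$ is invertible. Drop $v$ if it is hidden. If it is a pixel, give it the parent $t$ and the module $g_v\circ\varphi$.
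- If the parent space has dimension two, let $(a,b)$ be its first basis among the retained variables. Write $u_{\mathrm{Pa}(v)}=\varphi(u_a,u_b)$. Retain $v$, with parents $a,b$ and module $g_v\circ\varphi$.

In both cases, $\varphi$ has injective linear part and coefficients in the field $K$ generated by the earlier modules. Composition with $\varphi$ is a surjective $K$-linear map on series truncated at any degree. The new coefficients are therefore algebraically independent over $K$.

Finally, delete the hidden variables that no longer reach a pixel. The result is generic. It is bottleneck-free by Lemma B.2 and the property of first bases. If the original graph is already bottleneck-free, we only contract its one-parent hidden variables, which preserves genericity in the same way.

From now on, a *node* is a root or a two-parent variable. Every pixel is an invertible series in one node. A node is *active on $S$* if its parent space on $S$ has dimension two. A *node line* is the span of a nonzero $du_t$. We have two facts on every $S$.

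- **(F1)** Each node line contains exactly one node that is a root or is active. Indeed, its earliest node is of this kind, and by Lemma B.3 an active node is not parallel to an earlier node.
- **(F2)** Let $W$ be a two-dimensional parent space, and let $t$ be a root or an active node whose line lies in $W$. Then exactly one of the following holds: $t$ is in the first basis of $W$, or $t$ has parent space $W$. Indeed, if $t$ is not in that basis, it is later than both members. It is not a root, since three root lines are independent. So Lemma B.3 applies.

For $|S|=3$, Lemma B.4 shows that both hierarchies have the same set $\mathcal W_S$ of two-dimensional parent spaces.

**Step 2: A common first integral comes from a node.** *Let $|S|=3$ and let $W\ne W'$ belong to $\mathcal W_S$. If $0\ne d\varphi\in W\cap W'$, then $W\cap W'$ is a node line in both hierarchies.*

By symmetry we consider $\theta$. Suppose that the intersection is not a node line. The first bases $\{a,b\}$ of $W$ and $\{c,e\}$ of $W'$ then consist of four distinct nodes. Name them so that $a$ is the latest. Since $S$ has only three roots, $a$ is active. Its parent space differs from $W$ by (F2), and from $W'$ because $du_a\notin W'$.

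Form the vector fields $V=du_a\times du_b$ and $V'=du_c\times du_e$, using the cross product. They are independent and kill $\varphi$. Their bracket also kills $\varphi$, so it lies in their span. Applying this relation to $u_a$ and $u_b$, both of which $V$ kills, gives
$$(V'u_b)(VV'u_a)=(V'u_a)(VV'u_b).\tag{4}$$

Evaluate (4) at $0$. Let $H$ be the Hessian of $g_a$ and $J$ the Jacobian of $u_{\mathrm{Pa}(a)}$, both at $0$. As $b,c,e$ precede $a$, the only term involving $H$ is
$$(V'u_b)(0)\;H\big(JV(0),JV'(0)\big).$$
By Lemma B.2, the first factor is nonzero because $du_b\notin W'$. Both arguments of $H$ are nonzero because the parent space of $a$ is neither $W$ nor $W'$. So (4) is a nontrivial equation for $H$ over the field generated by the remaining coefficients. This contradicts genericity.

**Step 3: Directions agree.** *For $|S|=3$, each $W\in\mathcal W_S$ has the same two first-basis lines in both hierarchies.*

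Let $\mathcal L$ consist of the root lines and the node lines contained in at least two members of $\mathcal W_S$. By Step 2, this set is the same in both hierarchies. It contains all first-basis lines, by (F2).

Consider the bipartite incidence graph between $\mathcal L$ and $\mathcal W_S$. Each hierarchy orients it: $\ell\to W$ if $\ell$ is a first-basis line of $W$, and $W\to\ell$ otherwise. By (F1) and (F2), the in-degrees are $2$ for spaces, $0$ for root lines and $1$ for other lines. The orientation is acyclic, because along $\ell\to W\to\ell'$ the earliest node of the line becomes later.

If the two orientations differed, the edges on which they differ would have equal in-degree and out-degree at every vertex. They would then contain a directed cycle. So the orientations coincide.

**Step 4: Matching nodes on a pair.** *If $v$ is active on a pair $B$, then a unique node $\pi_B(v)$ of $\hat\theta$ is active on $B$ and has the same line there.*

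By (F1), it is enough to find any node of $\hat\theta$ with that line. This is immediate if $v$ is a pixel or the parent of a one-parent pixel.

Otherwise, $v$ has a child $c$ with a second parent $y$. The gradients of $\mathrm{Pa}(v)\cup\{y\}$ form a $3\times n$ matrix of rank three, and its columns in $B$ are independent. Extend $B$ to a triple $S$ of independent columns. On $S$, the parent spaces of $v$ and $c$ are distinct members of $\mathcal W_S$, and both contain $du_v$.

By Step 2, some node $t$ of $\hat\theta$ has $d\hat u_t$ parallel to $du_v$ on $S$. Their gradients at $0$ are nonzero by Lemma B.2, and so are proportional. Both differentials therefore remain nonzero and parallel on $B$.

**Step 5: The matches are consistent.** *If $v$ is active on distinct pairs $B=\{i,j\}$ and $B'=\{i,l\}$, then $\pi_B(v)=\pi_{B'}(v)$.*

Call these nodes $w$ and $w'$, and work on $S=B\cup B'$. Let $W$ be the parent space of $v$, and let $\hat a,\hat b$ be its first basis in $\hat\theta$. By (F1), $\partial_iu_v(0)\ne0$. Put $\ell=\nabla v/\partial_iu_v(0)$.

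By Step 3, $W^0=W_S^0(\mathrm{Pa}(v))$ is spanned by $\nabla\hat a$ and $\nabla\hat b$, and $\ell$ is parallel to neither. Since $v$ is active on both pairs, $W^0$ projects isomorphically onto $\mathbb C^B$ and onto $\mathbb C^{B'}$. Also,
$$\nabla w|_B\parallel\ell|_B,\qquad \nabla w'|_{B'}\parallel\ell|_{B'}.\tag{5}$$
Hence $w,w'\notin\{\hat a,\hat b\}$. Suppose that $w\ne w'$, and consider the latest of these four nodes. Up to symmetry there are two cases, in which the fields $K_t$ refer to $\hat\theta$.

- *The latest is $w$.* The vectors $\nabla\hat a$, $\nabla\hat b$ and $\nabla w'|_{B'}$ determine $\ell$ by linear algebra, so $\ell$ is defined over $K_w$. By (5) and Lemma B.3, the parent gradients of $w$ on $B$ lie in one line. This contradicts its activity on $B$.
- *The latest is $\hat a$.* It is then active on $S$. By (5), $\nabla w$ and $\nabla w'$ determine $\ell$. So $W^0=\operatorname{span}(\ell,\nabla\hat b)$ is defined over $K_{\hat a}$. By Lemmas B.3 and B.2, the parent space of $\hat a$ is $W$. This contradicts (F2).

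**Step 6: Assembling the hierarchy.** The pairs on which $v$ is active are the column bases of the $2\times n$ matrix of its parent gradients. Any two bases are connected by single exchanges. By Step 5, $\pi(v)=\pi_B(v)$ is thus independent of $B$. The same construction from $\hat\theta$ gives an inverse map. So $\pi$ is a bijection, and $v$ and $\pi(v)$ are active on the same pairs. Extend $\pi$ by the identity on roots.

The full gradients $\nabla v$ and $\nabla\pi(v)$ in $\mathbb C^n$ are proportional. Indeed, they are proportional on each basis, and adjacent bases share a nonzero coordinate. A coordinate in no basis is a zero column of both parent matrices.

We now prove, by induction in the order of $\hat\theta$, that
$$\hat u_{\pi(v)}=h_v(u_v)\ \text{ for an invertible series }h_v,\qquad \mathrm{Pa}(\pi(v))=\pi(\mathrm{Pa}(v)).\tag{6}$$
This is clear for roots. Let $\pi(v)$ have parents $\pi(a),\pi(b)$. By induction, $\hat u_{\pi(v)}$ is a series in $(u_a,u_b)$. Proportionality of the gradients, Lemma B.2 and (S2) show that $u_v$ is one too. On a pair $B$ where $\pi(v)$ is active, $(u_a,u_b)$ are coordinates, and Step 4 gives $\hat u_{\pi(v)}=h_v(u_v)$ there. Both sides are series in $(u_a,u_b)$, so this identity holds on $[n]$.

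The nodes matched earlier are closed under taking parents and do not include $v$. So $a$ and $b$ are not descendants of $v$. By Lemma B.3, their differentials span the parent space $W$ of $v$. Since $\theta$ is bottleneck-free, neither parent of $v$ has parent space $W$. The same holds for $a$ and $b$, by induction and because $\hat\theta$ is bottleneck-free. By (F2), both pairs are the first basis of $W$. This proves (6).

For a pixel $o$, we can now write $F_o=\psi(u_t)$ and $\hat F_o=\hat\psi(u_{t'})$, with $\psi,\hat\psi$ invertible. These series agree on every axis, so $t=t'$ by (F1) and Lemma B.2. Restricting to an axis on which $u_t$ has nonzero derivative gives $\psi=\hat\psi$. Hence $F=\hat F$. For analytic hierarchies, restriction to such an axis also shows that each $h_v$ is real-analytic. This proves part 2 and the generic case of part 1.

**Step 7: Arbitrary modules on the same graph.** Let $\sigma\in\mathrm{Aut}(\mathbb C/E_3)$. Then $\sigma\theta$ is a generic formal hierarchy, and $\sigma F=F$ on every triple. By Steps 1–6, $\sigma F=F$. So $E=E_3$ by (S1), and Lemma B.5(1) completes the proof. ∎

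### B.4 Proof for Theorem 3.3

It suffices to show that $E$ is algebraic over $E_s$. Lemma B.5 then gives part 1. It also gives part 2, because a continuous function on an interval with finitely many values is constant. By (S1), we must show that $\delta F=0$ for every derivation $\delta$ that vanishes on $E_s$.

**Step 1: Maximal parent spaces are preserved.** *If $|S|\le s$, $\Phi$ is a maximal parent space on $S$, and $du_a\in\Phi$, then $d(\delta u_a)\in\Phi$.*

By Lemma B.2, $\Phi$ has a basis $(\omega_i)_{i\in B}$ with power series entries whose columns in some $B\subseteq S$ form the identity matrix. This basis is determined by $\Phi$ and $B$.

For $\sigma\in\mathrm{Aut}(\mathbb C/E_s)$, apply Lemma B.4 to $\theta$ and $\sigma\theta$. It shows that $\sigma\Phi$ is one of the finitely many maximal parent spaces of $\theta$. The coefficients of the $\omega_i$ thus have finite orbits, so $\delta\omega_i=0$ by (S1). Applying $\delta$ to $du_a=\sum_{i\in B}(\partial_iu_a)\omega_i$ proves the claim.

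**Step 2: Variations depend only on the parents.** *If $v$ has $k$ parents and $a\in P=\mathrm{Pa}(v)$, then $\xi=\delta u_a$ is a series in $u_P$. By the chain rule, so is $\delta u_v$.*

We use induction in topological order. Follow one-parent variables upward from $a$ until reaching a root or a $k$-parent variable $t$, possibly $a$ itself. If $t$ is a root, then $\xi$ is a series in $u_a$, and we are done. Otherwise let $Q=\mathrm{Pa}(t)$. By induction, both $u_a$ and $\xi$ are series in $u_Q$.

*The case $s=2k-1$.* The parent spaces of $t$ and $v$ share $du_a$, so $\mathrm{rk}(P\cup Q)\le2k-1$. Extend $P$ to a maximal subset $T$ of $P\cup Q$ with independent gradients. Choose $S$ with $|S|=|T|$ on which $u_T$ is a coordinate system. By (S2), $\xi$ is a series in $u_T$ on $[n]$. The space $W_S(P)$ has dimension $k$, so it is maximal. Step 1 gives $d\xi\in W_S(P)$ on $S$. Hence that series involves only $u_P$.

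*The bottleneck-free case, $s=k+1$.* Choose a shortest tuple $y=(y_1,\dots,y_r)$ of series in $u_Q$, with no constant terms and with independent gradients at $0$, such that
$$\xi=\alpha(y),\qquad u_a=\beta(y)$$
for some series $\alpha,\beta$. Then $1\le r\le k$. If $r=1$, then $\beta$ is invertible and we are done. Suppose that $r\ge2$.

The spaces $W^0(P)$ and $W^0(Q)$ meet in a line. So the gradients of $y$ and $u_P$ together have rank at least $k+1$. Choose a set $B$ of $r$ roots on which $y$ is a coordinate system. Extend it to a set $S$ of $k+1$ roots on which these gradients span $\mathbb C^S$.

Let $\Phi\supseteq W_S(P)$ be a maximal parent space on $S$. It has dimension at most $k$, so its value at $0$ does not contain all the gradients of $y$. Using the basis from Step 1, we obtain a power series vector field $V$ that annihilates $\Phi$ and has $(Vy)(0)\ne0$. By Step 1, $V\xi=Vu_a=0$ on $S$.

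Restrict these two identities to $B$, and write $(Vy_i)|_B=Y_i(y)$. The vector field $Y=\sum_iY_i\,\partial/\partial y_i$ is nonzero at $0$ and kills both $\alpha$ and $\beta$. A formal change of the coordinates $y$ turns $Y$ into a coordinate vector field. Then $\alpha$ and $\beta$ depend on only $r-1$ coordinates, contradicting the choice of $r$.

**Step 3: The pixels.** Let $o$ be a pixel. By Step 2, $\delta F_o$ is a series in $u_Q$, where $Q$ is a single root or the parent set of a $k$-parent variable. Choose at most $k$ roots on which $u_Q$ is a coordinate system. The series $\delta F_o$ vanishes there, because $\delta$ kills $E_k\subseteq E_s$. Hence $\delta F_o=0$. ∎
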